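# Belief Propagation for Subgraph Detection with Adversarial Side-information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dense Erdős–Rényi subgraph on $K=\kappa n$ nodes is hidden in a sparser random graph. We are given $\alpha K$ cues, of which a fraction $\beta$ lie in the subgraph. Existing guarantees for Belief Propagation (BP) below the threshold $\lambda=1/e$ require the cues to be drawn independently of the edges. We allow them to be chosen by an adversary who sees the graph, the subgraph and the algorithm's random bits. Put $\gamma=\lambda\alpha\beta^2(1-\kappa)/\kappa$. For small $\kappa$, a modified BP succeeds simultaneously for all cue sets once $\gamma>\log(1/(e\lambda))$ and $\beta^2\gg\kappa\log(1/\kappa)$. Its error exponent is the best possible, even for random cues. A polynomial-time pruning step removes the condition on $\beta$ when $\gamma>4$. For local algorithms, the constant $\log(1/(e\lambda))$ is sharp when $\beta=1$, and asymptotically sharp for every fixed $\beta$ as $\lambda\uparrow1/e$.**

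***Index Terms*—Subgraph detection, Belief Propagation, adversarial side-information**

## I. Introduction and Related Literature

A search for a hidden community, such as a ring of fraudulent accounts, often starts from a list of suspects. The list may come from an earlier analysis of the same network, or from someone who wants the search to fail. In either case its errors depend on the edges.

We study this situation in the model $G(K,n,p,q)$, where the edge probability is $p$ inside a hidden set $S$ of $K=\kappa n$ nodes and $q<p$ elsewhere. The effective Signal-to-Noise Ratio is
$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}.\tag{1}$$
Without side-information, BP recovers a small community if $\lambda>1/e$, and local algorithms fail if $\lambda<1/e$ [3], [4].

Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan [1], [2] added about $\alpha K$ random cues, each correct with probability $\beta$. For $p=a/n$ and $q=b/n$, they proved that the BP estimate satisfies
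$$\lim_{b\to\infty}\lim_{n\to\infty}\frac{\mathbb E|\widehat S\triangle S|}{K}\le O(\kappa^{-1/2})\,e^{-\gamma/8},\qquad \gamma=\frac{\lambda\alpha\beta^2(1-\kappa)}{\kappa}.\tag{2}$$
Saad and Nosratinia [5] treated general discrete side-information. For bounded log-likelihood ratios they located the BP threshold at $\lambda(1+\chi^2)=1/e$, where $\chi^2$ is the chi-squared divergence of the side channel. These works, like [6] for two communities, assume that the side-information is independent of the graph given the labels.

Adversaries have been studied in symmetric models, where they corrupt the graph [7], [8] or the leaves of a broadcast tree [9]. Those results concern signals that are already recoverable without a hint. We know of no earlier guarantee for worst-case cues below $\lambda=1/e$.

*Our Contributions:* Let $\gamma^*=\max\{0,\log(1/(e\lambda))\}$. Theorem 1 strengthens (2) in four ways.

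1. It holds for all cue sets simultaneously.
2. It needs only $\gamma>\gamma^*$ when $\beta^2\gg\kappa\log(1/\kappa)$, and $\gamma>\max\{4,\gamma^*\}$ in general. For fixed $\beta$ this means $O(\kappa K)$ cues.
3. It replaces the exponent in (2) by $(1-o(1))\lambda/(8\kappa)$, so the factor $\alpha\beta^2$ disappears.
4. It needs neither the limit $b\to\infty$ nor a locally tree-like graph.

Theorem 2 shows that the exponent is optimal. It also constructs false cues that defeat every local algorithm below an explicit value of $\gamma$.

Several tools are borrowed. Withholding blocks of nodes and tracking moments of likelihood ratios follow [4]. We nest the withheld blocks in the manner of colour-coding [10], and amplify on fresh nodes in the spirit of [11]. Iterative clean-up from an arbitrary good estimate appears in [12], [7]. Our pruning program is related to the sparse PCA relaxation [13]. Its analysis uses Grothendieck's inequality and Gaussian replacement, as in [14], [15].

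*Notation:* We write $\mathbf 1_X$ for the indicator vector of $X$, $\triangle$ for symmetric difference, and $\|\cdot\|_1$ for the sum of absolute entries. Put $L=\log(1/\kappa)$ and $H(u)=u\log(en/u)$. The function $H$ increases on $(0,n]$, at most $e^{H(u)}$ sets of nodes have size at most $u$, and $\sum_{u=1}^n e^{-H(u)}=O(1/n)$.

Section II sets up the model and Section III gives the algorithms. Section IV bounds their error, Section V proves the lower bounds, and Section VI lists what remains open.

## II. System Model

Let $G=(V,E)$ be drawn from $G(K,n,p,q)$, with $S$ uniform among sets of size $K$. Write $\rho=p/q=1+r$. The parameters $K,p,q$ are known.

Fix $\lambda>0$, $\bar\rho>1$ and $\varepsilon\in(0,1)$. *Constants* depend only on these three numbers. We consider all parameters that satisfy (1) and
$$1<\rho\le\bar\rho,\qquad \max\{\kappa,p\}\le\kappa_0,\tag{3}$$
where the small constant $\kappa_0$ is chosen after all the others. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over these parameters. This covers fixed $a,b,\kappa$, as in [1], as well as $K=o(n)$. By (1) and (3),
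$$\Gamma:=Kqr^2=\frac{\lambda(1-\kappa)}{\kappa},\qquad \kappa K\ge1,\qquad K\ge\sqrt n.$$

For $0<k\le m\le n$, the possible cue sets are
$$\mathcal C(m,k)=\{C\subset V:\ |C|\le m,\ |C\cap S|\ge k\}.$$
We attach to $(m,k)$ the parameters
$$\alpha=m/K,\qquad \beta=k/m,\qquad \gamma=qr^2k^2/m.$$
This $\gamma$ agrees with (2). For a nonempty set $C$, we define $\beta(C)$ and $\gamma(C)$ by taking $m=|C|$ and $k=|C\cap S|$.

The error exponent will be the Chernoff information between $\mathrm{Poi}(Kp)$ and $\mathrm{Poi}(Kq)$,
$$I=\max_{0\le t\le1}Kq\,(1+tr-\rho^t),\qquad \frac{\Gamma}{8\rho}\le I\le\frac\Gamma8.\tag{4}$$
The lower bound comes from $t=1/2$ and the upper bound from Taylor's theorem. The maximiser $t_*$ satisfies $Kq\rho^{t_*}=\tau$, where $\tau=Kqr/\log\rho$.

Let $A$ be the adjacency matrix. Put $Y_{ij}=A_{ij}-q$ for $i\ne j$, $Y_{ii}=0$, and $W=A-\mathbb E[A\mid S]$. Then $Y-W$ equals $qr$ on pairs of distinct nodes of $S$ and vanishes elsewhere.

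## III. Belief Propagation Algorithm

We modify BP in two ways. First, a cue always sends the same message, since the adversary may have picked it for its misleading neighbourhood. Second, messages travel only along paths whose uncued nodes have distinct colours. This makes failure on a fixed cue set so unlikely that we can take a union bound over all cue sets.

Messages are stored as weights $s\in[0,r]^V$. We say that $s$ has *strength* $\mu$ if
$$qr\sum_{j\in S}s_j\ge\mu,\qquad q\sum_{j\in V}s_j^2\le\mu.$$
For example, if $C\in\mathcal C(m,k)$, then $r\beta\mathbf 1_C$ has strength $\gamma$. Define
$$\Lambda_i(s)=\prod_{j}\frac{1+s_jA_{ij}}{1+s_jq},\qquad \mathrm{Vote}(s,\mu)=\{i:(Ys)_i\ge\mu/2\}.$$

Set $c_0=1/(70\bar\rho)$, $\theta=e^{-\varepsilon/6}$ and $\eta=1-\theta^{1/7}<1/40$. Choose $\bar\mu\ge12/c_0$ such that
$$400x^2\le\lambda\eta\, e^{c_0x/2}\quad\text{for all }x\ge\bar\mu.\tag{5}$$
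Let $R=e^{(1+\bar\rho)\bar\mu}/\eta$ and $M=\lceil3\bar\mu/(\varepsilon\eta)\rceil$. The strengths will follow the recursion
$$\mu_0=\gamma,\qquad \mu_{t+1}=\gamma+\theta^3\lambda e^{\mu_t}.\tag{6}$$
If $\gamma\ge\gamma^*+\varepsilon$, then $\mu_{t+1}-\mu_t\ge\gamma+1+\log(\theta^3\lambda)\ge\varepsilon/2$. Hence the first index $T$ with $\mu_T\ge\bar\mu$ is at most $\eta M$.

Each node independently receives one colour. It joins each of the blocks $V_1,\dots,V_M$ with probability $(1-\eta)/M$, and the block $U_j$, $j\ge0$, with probability $w_j=\eta2^{-j-1}$. Write $U_j'=U_j\setminus C$ for $j\le1$ and $U_j'=U_j$ for $j\ge2$.

**Algorithm 1: BP with adversarial cues**

*Input:* $G$, $C$, and $(m,k)$ with $\gamma\ge\gamma^*+\varepsilon$.

1. If $\gamma\ge8L/c_0$, set $(D,m',k')=(C,m,k)$ and go to step 4.
2. For $t=0,\dots,T$ and $F\subset\{1,\dots,M\}$ with $|F|\le T-t$, compute
$$s_i^{t,F}=\begin{cases}r\beta,&i\in C,\\ \theta^2r\kappa\min\{R,\Lambda_i(s^{t-1,F\cup\{c\}})\},&t\ge1,\ i\in V_c\setminus C,\ c\notin F,\\0,&\text{otherwise.}\end{cases}$$
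3. Put $g_j=2^j\mu_T$, $k_j=w_jK/2$ and $m_j=qr^2k_j^2/g_{j+1}$. Let $J$ be the first index with $g_J\ge\kappa^{-1/3}$. Compute $D_0=U_0'\cap\mathrm{Vote}(s^{T,\emptyset},g_0)$ and
$$D_{j+1}=U'_{j+1}\cap\mathrm{Vote}\big((rk_j/m_j)\mathbf 1_{D_j},\,g_{j+1}\big),\qquad 0\le j<J.$$
Set $(D,m',k')=(D_J,m_J,k_J)$.
4. Let $\widehat S_0=\{i:(Y\mathbf 1_D)_i\ge qrk'/2\}$.
5. For $N=\lceil\min\{I,8\log n\}\rceil$ rounds, let $\widehat S_{t+1}=\{i:(Y\mathbf 1_{\widehat S_t})_i\ge\tau-Kq\}$. Output $\widehat S_N$.

The algorithm uses $O((n+|E|)\log n)$ arithmetic operations. Apart from normalising constants shared by all nodes, it exchanges information only along edges.

When $\beta$ is very small, there are too many cue sets for the union bound, so we first shrink the cue set. Let $m=|C|$, $d=qm$ and $\chi=\varepsilon/20$, and let $Y_C$ be the principal submatrix of $Y$ on $C$. Consider the semidefinite program
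$$\min\sum_{i\in C}y_i\quad\text{s.t.}\quad Y_C\preceq2\sqrt d\,\mathrm{Id}+\mathrm{diag}(y)+Z,\quad y\ge0,\quad |Z_{ij}|\le\frac{L^2\sqrt d}{m},\tag{7}$$
with $Z$ symmetric. A feasible point within $\sqrt d$ of the optimum suffices. Let $\mathrm{Prune}(C)$ consist of the $\lfloor\chi^2m/2\rfloor$ nodes with the largest $y_i$.

**Algorithm 2: Cues of unknown and arbitrarily low precision**

1. Set $C^0=C$ and $C^{j+1}=\mathrm{Prune}(C^j)$ until the set is empty.
2. Run Algorithm 1 on every nonempty $C^j$, with $m=|C^j|$ and every integer $k\le m$ for which $\gamma\ge\gamma^*+\varepsilon$.
3. Add or remove nodes so that each output has size $K$, and keep the one that spans the most edges.
4. Apply step 5 of Algorithm 1 to this set.

Algorithm 2 runs in polynomial time.

## IV. Asymptotic Error Analysis

Throughout this section we condition on $S$. We first analyse a single update, then the stages of the algorithms, and finally state the main theorem.

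**Lemma 1.** *Let $s$ be deterministic, with strength $\mu$.*

*(i) If $\mu\ge1$, the probability that $\mathrm{Vote}(s,\mu)$ misclassifies all of $u$ given nodes is at most $e^{-c_0\mu u}$.*

*(ii) Let $\mu\le\bar\mu$, $s_i=0$ and $z_i=\min\{R,\Lambda_i(s)\}$. Then $\mathbb Ez_i^2\le e^\mu$ if $i\notin S$, and $\mathbb Ez_i\ge(1-\eta)e^\mu$ if $i\in S$.*

*Proof.* (i) The mean of $(Ys)_i$ is zero outside $S$ and at least $\mu-qr^2\ge3\mu/4$ on $S$. Let $x$ equal $-1$ on the given nodes in $S$, $+1$ on the other given nodes, and $0$ elsewhere. The event forces $x^{\top}Ws\ge u\mu/4$. This form is a sum of independent centred terms $(x_is_j+x_js_i)W_{ij}$, $i<j$, each bounded by $2\bar\rho$, with total variance at most $2\bar\rho u\mu$. Bernstein's inequality gives the claim.

(ii) By independence,
$$\mathbb E\Lambda_i^2\le(\mathbb E\Lambda_i)^2\exp\Big(\sum_js_j^2\,\mathbb EA_{ij}\Big).$$
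For $i\notin S$ we have $\mathbb E\Lambda_i=1$, which gives the first bound. For $i\in S$,
$$\log\mathbb E\Lambda_i=\sum_{j\in S}\log\frac{1+ps_j}{1+qs_j}\ge\frac{\mu}{1+pr}=:\log y.$$
Since $p$ is small, $y\ge(1-\eta/2)e^\mu$. Apply $\min\{R,x\}\ge x-x^2/(4R)$ to $x=y\Lambda_i/\mathbb E\Lambda_i\le\Lambda_i$. This gives $\mathbb Ez_i\ge y-y^2e^{\bar\rho\mu}/(4R)\ge(1-\eta/4)y$. □

Given a constant $B$, call $(m,k)$ *admissible* if
$$\gamma\ge\gamma^*+\varepsilon,\qquad \beta^2\ge B\kappa L.\tag{8}$$
Since $\gamma=\Gamma\beta^2m/K$, an admissible pair satisfies
$$m\le\frac{2\gamma K}{\lambda BL},\qquad H(m)\le\frac{4\gamma K}{\lambda B}.\tag{9}$$
The second bound follows from the first, by monotonicity of $H$ and $\log(e\lambda BL/(2\gamma\kappa))\le2L$.

**Proposition 1.** *For every constant $\zeta\in(0,1)$ there is a constant $B$ such that, w.h.p., $|\widehat S_0\triangle S|\le\zeta K$ for all admissible integer pairs $(m,k)$ and all $C\in\mathcal C(m,k)$.*

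*Proof.* There are $O(\log n)$ blocks whose probability $w$ is at least $\eta\kappa^{1/3}/4$, and each has $wK\ge\eta n^{1/3}/4$. By Chernoff's bound, w.h.p. each contains $(1\pm\eta)wn$ nodes and $(1\pm\eta)wK$ nodes of $S$. Fix such a colouring.

Fix an admissible pair with $\gamma<8L/c_0$, and a set $C\in\mathcal C(m,k)$. By (9), $m\le\eta K/(20M)$ if $B$ is large.

*Analysis of step 2.* We show by induction on $t$ that every $s^{t,F}$ has strength $\mu_t$. This always holds for $t=0$.

Let $t<T$, $|F|\le T-t-1$ and $c\notin F$. The vector $s=s^{t,F\cup\{c\}}$ vanishes on $V_c\setminus C$ and depends on no edge touching that set. Given $s$, the variables $z_i=\min\{R,\Lambda_i(s)\}$, $i\in V_c\setminus C$, are therefore independent. Also $|V_c|\le n/M$ and $|S\cap V_c\setminus C|\ge(1-\eta)^3K/M$. If $s$ has strength $\mu_t$, Lemma 1(ii) and Hoeffding's inequality give
$$\sum_{i\in S\cap V_c\setminus C}z_i\ge(1-\eta)^5e^{\mu_t}\frac KM,\qquad \sum_{i\in V_c\setminus C}z_i^2\le(1+\eta)e^{\mu_t}\frac nM,$$
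except with probability $e^{-\Omega(K)}$. In the second sum we bounded the contribution of $S$ by $R^2\kappa n$.

Between $(1-\eta)M$ and $M$ colours lie outside $F$, and $qr^2\kappa K=\lambda(1-\kappa)$. Summing over these colours gives
$$qr\sum_{i\in S}s_i^{t+1,F}\ge\gamma+\theta^2(1-\eta)^7\lambda e^{\mu_t}=\mu_{t+1},$$
$$q\sum_i(s_i^{t+1,F})^2\le\gamma+\theta^4(1+\eta)\lambda e^{\mu_t}\le\mu_{t+1}.$$
The number of triples $(t,F,c)$ is bounded. So step 2 fails with probability at most $e^{-c_1K}$, where $c_1>0$ does not depend on $B$. It cannot fail if $\gamma\ge\bar\mu$, because then $T=0$.

*Analysis of step 3.* We have $\max\{\gamma,\bar\mu\}\le g_0\le8L/c_0$ and $g_J\le2\kappa^{-1/3}$, so $w_J\ge\eta\kappa^{1/3}/4$. For $j\le J$,
$$\frac{m_j}{w_jn}=\frac{\lambda(1-\kappa)\eta g_0}{16g_j^2}\ge\frac{\lambda\eta}{32g_j^2}\ge4\kappa.\tag{10}$$
Each vote reads only pairs of nodes that have not been read before. This is why $C$ was removed from $U_0$ and $U_1$. Lemma 1(i) therefore applies conditionally on the past.

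Suppose that the weights voting on $U_j'$ have strength $g_j$. The set $U_j'\cap S$ has between $\frac34w_jK$ and $2w_jK$ nodes. Since $c_0g_j\ge12$,
$$\mathbb P(|D_j\cap S|<k_j)\le2^{2w_jK}e^{-c_0g_jw_jK/4}\le e^{-c_0g_jw_jK/8}.$$
With $u=\lceil m_j/2\rceil\ge2w_jK$, inequalities (5) and (10) give
$$\mathbb P(|D_j\setminus S|\ge u)\le\Big(\frac{4ew_jn}{m_j}e^{-c_0g_j}\Big)^u\le e^{-c_0g_jw_jK}.$$
Outside these two events $D_j\in\mathcal C(m_j,k_j)$, so the next weights have strength $g_{j+1}$. As $g_jw_j=\eta g_0/2$, step 3 fails with probability at most $2(J+1)e^{-c_0\eta g_0K/16}$.

By (9), for large $B$ both failure bounds remain $e^{-\Omega(K)}$ after multiplication by $e^{H(m)}$. Thus $D_J\in\mathcal C(m_J,k_J)$ for all $C\in\mathcal C(m,k)$, except with probability $e^{-\Omega(K)}$. Moreover, the identity in (10) gives $k_J/m_J\ge c_0\kappa^{1/3}/(\lambda L)$.

*Analysis of step 4.* Whether or not steps 2 and 3 were run, $(m',k')$ is now admissible, and its parameter $\gamma'$ is at least $8L/c_0$. Step 4 is a vote of strength $\gamma'$. Let $u=\lceil\zeta K\rceil$, so that $H(u)\le2uL$. By Lemma 1(i) and (9), the probability that some $D\in\mathcal C(m',k')$ produces $u$ errors is at most
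$$\exp\big(H(m')+H(u)-c_0\gamma'u\big)\le e^{-c_0\gamma'u/2},$$
provided $B\ge16/(\lambda c_0\zeta)$. A union bound over the at most $n^2$ pairs $(m,k)$ completes the proof, since $K\ge\sqrt n$. □

**Proposition 2.** *There is a constant $\zeta\in(0,1)$ such that, w.h.p., step 5 maps every set $\widehat S_0$ with $|\widehat S_0\triangle S|\le\zeta K$ to a set with at most $Ke^{-(1-\varepsilon)I}$ errors.*

*Proof.* Let $\xi=\varepsilon/(32\bar\rho)$ and $\omega=\xi Kqr$, so that $\omega\log\rho\le\xi\Gamma\le\varepsilon I/4$. Call $i\notin S$ *marginal* if $(Y\mathbf 1_S)_i\ge\tau-Kq-\omega$, and call $i\in S$ marginal if $(Y\mathbf 1_S)_i\le\tau-Kq+\omega$.

Let $d_i$ be the number of neighbours of $i$ in $S$. Apply Markov's inequality to $\rho^{t_*d_i}$ for $i\notin S$ and to $\rho^{-(1-t_*)d_i}$ for $i\in S$. In both cases $i$ is marginal with probability at most $\exp(-I+\omega\log\rho+p)$. Put $v=Ke^{-(1-3\varepsilon/4)I}$. Since $I\gg L$, the number $Q$ of marginal nodes satisfies $\mathbb EQ\le ve^{-\varepsilon I/4}$.

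If $e^I\ge\sqrt K$, Markov's inequality gives $\mathbb P(Q>v)\le K^{-\varepsilon/8}$. Otherwise $v\ge\sqrt K$. A nonempty set of edges lies in the stars of at most two nodes, so the orthogonal decomposition over the independent edge variables gives $\operatorname{Var}Q\le2\mathbb EQ$. Chebyshev's inequality then gives $\mathbb P(Q>v)\le8/\sqrt K$. Hence $Q\le v$ w.h.p.

We claim that w.h.p., for all integers $u\in[Ke^{-I},\zeta K]$,
$$x^{\top}Wy<u\omega/2\quad\text{for all }x,y\in\{0,\pm1\}^V\text{ with }\|x\|_1=u,\ \|y\|_1\le4u.\tag{11}$$
The independent summands are bounded by $2$ and have total variance at most $8pu^2$. Bennett's inequality bounds the failure probability for one pair by
$$\exp\Big(-\frac{u\omega}{8}\log\Big(1+\frac{\omega}{8pu}\Big)\Big)\le\exp\Big(-\frac{u\xi\Gamma}{8\bar\rho}\log\Big(1+\frac{\xi}{8\zeta}\Big)\Big).$$
Here we used that $\log(1+cr)/r$ decreases in $r$. Choose $\zeta\le\xi/2$ so that this is at most $e^{-2u\Gamma}$. There are at most $(2en/u)^{5u}$ pairs, and $\log(2en/u)\le\log(2e)+L+I\le\Gamma/5$. The total failure probability is thus at most $\sum_u(2en/u)^{-5u}=O(n^{-4})$, which proves (11).

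Now suppose $\Delta_t:=|\widehat S_t\triangle S|\le\zeta K$, and let $y=\mathbf 1_{\widehat S_t}-\mathbf 1_S$. A non-marginal node $i$ misclassified by $\widehat S_{t+1}$ has $|(Yy)_i|\ge\omega$. Hence $|(Wy)_i|\ge\omega-qr\Delta_t\ge\omega/2$. By (11), there are fewer than $\lceil\max\{\Delta_t/4,Ke^{-I}\}\rceil$ such nodes. Therefore
$$\Delta_{t+1}\le2v+\Delta_t/4\le\zeta K,\qquad\text{and so}\qquad \Delta_N\le3v+4^{-N}K.$$
If $N\ge I$, this is at most $4v\le Ke^{-(1-\varepsilon)I}$. Otherwise $I>N\ge8\log n$, so $\Delta_N<1$ and there are no errors. □

For Algorithm 2 we need a uniform estimate of edge counts.

**Lemma 2.** *W.h.p., every set $X$ with $|X|\ge\kappa^{3/4}K$ satisfies*
$$\big|\mathbf 1_X^{\top}Y\mathbf 1_X-qr|X\cap S|^2\big|\le qr|X|^2/L.$$

*Proof.* Let $u=|X|\ge\kappa^{-1/4}$. The missing diagonal contributes at most $qru\le qru^2/(2L)$. By Bernstein's inequality, $|\mathbf 1_X^{\top}W\mathbf 1_X|>qru^2/(2L)$ has probability at most $2\exp(-\Omega(qr^2u^2/L^2))$. This is at most $2e^{-2H(u)}$, because $qr^2u\ge\kappa^{3/4}\Gamma$ and $H(u)\le2uL$. Sum over $X$. □

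**Proposition 3.** *W.h.p., every $C$ with $\gamma(C)\ge4+\varepsilon$ and $\beta(C)\le\kappa^{2/5}$ satisfies $|\mathrm{Prune}(C)\cap S|\ge\chi|C\cap S|$.*

*Proof.* Write $m,k,\beta,\gamma$ for the parameters of $C$. In this proof $o(\cdot)$ refers to $\kappa\to0$, uniformly in everything else. From $\gamma=dr^2\beta^2=\Gamma\beta k/K$ we get
$$m\ge d=\Omega(\kappa^{-4/5}),\quad k=\Omega(\kappa^{3/5}K),\quad H(m)\le3mL,\quad \frac{qrk^2}{m\sqrt d}=\beta\sqrt\gamma=O(\kappa^{1/10}).\tag{12}$$
Let $\mathcal X=\{X\succeq0:X_{ii}\le1\text{ for all }i\in C\}$. Program (7) is strictly feasible, so by duality its value is
$$\max_{X\in\mathcal X}\Big\{\langle Y_C,X\rangle-2\sqrt d\operatorname{tr}X-\frac{L^2\sqrt d}{m}\|X\|_1\Big\}.\tag{13}$$
We first show that this value is $o(m\sqrt d)$ for all the sets $C$ at once. By the last estimate in (12), we may replace $Y_C$ by $W_C$.

*Expectation for a fixed $C$.* For a symmetric matrix $P$ define
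$$\phi(P)=\max_{x\in[-1,1]^C}\big(x^{\top}Px-2\sqrt d\,\|x\|_2^2\big),\qquad \|P\|_\square=\max_{x,y\in[-1,1]^C}x^{\top}Py.$$
Let $\widetilde W$ be the symmetric matrix with independent centred Gaussian entries of the same variances as $W_C$. A union bound over sign vectors, with Bernstein's inequality or the Gaussian tail bound, shows that $\mathbb E\|W_C\|_\square$ and $\mathbb E\|\widetilde W\|_\square$ are $O(m\sqrt d)$.

For either matrix, restricting $x$ to a grid of fixed mesh $h$ therefore changes $\mathbb E\phi$ by $O(hm\sqrt d)$. Next replace the maximum over the grid by $\vartheta^{-1}\log\sum_xe^{\vartheta(\cdot)}$, with $\vartheta=d^{-1/3}$. This changes it by at most $md^{1/3}\log(3/h)$. The resulting function has third derivative $O(\vartheta^2)$ in each entry, and the entries have third absolute moments $O(p)$. By Taylor's theorem, exchanging the entries of $W_C$ for those of $\widetilde W$ one at a time costs $O(\vartheta^2m^2p)=O(md^{1/3})$ in total. As $h$ is arbitrary,
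$$\mathbb E\phi(W_C)\le\mathbb E\phi(\widetilde W)+o(m\sqrt d).$$

Since $\phi$ is convex, adding independent centred noise can only raise its mean. We may thus replace $\widetilde W$ by $\sqrt q\,\mathrm{GOE}_m+\sqrt{qr}\,\mathrm{GOE}_k$, with the second matrix placed on $C\cap S$. Here $\mathrm{GOE}_m$ has off-diagonal variance one and satisfies $\mathbb E(\lambda_{\max}-2\sqrt m)_+=O(1)$ [16]. Since $\phi(P)\le m(\lambda_{\max}(P)-2\sqrt d)_+$, we obtain $\mathbb E\phi(\widetilde W)=O(m\sqrt{qk})=o(m\sqrt d)$.

For $X\in\mathcal X$, let $g\sim\mathcal N(0,X)$, and let $g'$ be $g$ clipped coordinatewise to $[-Q,Q]$. Then $\|g_i-g_i'\|_{L^2}\le\delta_Q$, where $\delta_Q\to0$ as $Q\to\infty$, and $\mathbb E\|g'\|_2^2\le\operatorname{tr}X$. Grothendieck's inequality states that $\sum P_{ij}\langle u_i,v_j\rangle\le2\|P\|_\square$ for vectors in the unit ball of a Hilbert space. Applying it in $L^2$ to the pairs $(g-g',g)$ and $(g',g-g')$ gives
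$$\Phi:=\max_{X\in\mathcal X}\big(\langle W_C,X\rangle-2\sqrt d\operatorname{tr}X\big)\le Q^2\phi(W_C)+4\delta_Q\|W_C\|_\square.$$
As $Q$ is arbitrary, $\mathbb E\Phi=o(m\sqrt d)$.

*All sets $C$ at once.* We use the following form of Talagrand's inequality [17, Thm. 1.1(c)]. Let $\Psi$ be a countable supremum of sums of centred $[-1,1]$-valued functions of independent variables, each sum having variance at most $v_0$. Then
$$\mathbb P\Big(\Psi\ge\mathbb E\Psi+\sqrt{2(2\mathbb E\Psi+v_0)z}+3z\Big)\le e^{-z}.$$

For positive integers $j\le m$ and $f\le m^2$, let $\Psi$ be the supremum of $\frac12\langle W_C,X\rangle$ over $X\in\mathcal X$ with $\operatorname{tr}X\le j$ and $\|X\|_1\le f$. We can take $v_0=pf$, and $\mathbb E\Psi\le\frac12\mathbb E\Phi+j\sqrt d\le2m\sqrt d$. With $z=5H(m)$, a union bound over $m,C,j,f$ leaves failure probability $O(1/n)$. Rounding $\operatorname{tr}X$ and $\|X\|_1$ up to $j$ and $f$, we find that w.h.p., for all $C$ and all nonzero $X\in\mathcal X$,
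$$\langle W_C,X\rangle\le2\sqrt d\operatorname{tr}X+o(m\sqrt d)+O\big(md^{1/4}\sqrt L+mL+\sqrt{dfL}\big).$$
By (12), the first two terms inside $O(\cdot)$ are $o(m\sqrt d)$. The third is at most $\sqrt d\,(L^{3/2}f/m+m/\sqrt L)$, which the penalty in (13) absorbs up to $o(m\sqrt d)$. So (7) has value $o(m\sqrt d)$.

*Effect of pruning.* Every discarded node consequently has $y_i=o(\sqrt d)$. Suppose that the set $X$ of discarded nodes of $S$ has size $u\ge(1-\chi)k$. Evaluate the constraint of (7) at $\mathbf 1_X$ and use Lemma 2:
$$(1-o(1))\,qru^2\le u\sqrt d\,\big(2+o(1)+L^2\beta\big).$$
Since $qrk=\sqrt{\gamma d}$, this gives $(1-\chi)\sqrt\gamma\le2+o(1)$. But $(1-\chi)\sqrt\gamma\ge(1-\varepsilon/20)(2+\varepsilon/5)>2$, a contradiction. □

We can now state the main result.

**Theorem 1.** *For every $\lambda>0$, $\bar\rho>1$ and $\varepsilon\in(0,1)$ there are constants $B$ and $\kappa_0$ such that, under (1) and (3), w.h.p. the bound*
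$$|\widehat S\triangle S|\le Ke^{-(1-\varepsilon)I}\tag{14}$$
*holds simultaneously in all of the following cases.*

*(a) $\widehat S$ is the output of Algorithm 1 on any $C\in\mathcal C(m,k)$, for any integers $m,k$ with $\gamma\ge\gamma^*+\varepsilon$ and $\beta^2\ge B\kappa\log(1/\kappa)$.*

*(b) $\widehat S$ is the output of Algorithm 2 on any $C$ for which $\gamma(C)$ and $\beta(C)$ satisfy these two inequalities.*

*(c) $\widehat S$ is the output of Algorithm 2 on any $C$ with $\gamma(C)\ge\max\{4,\gamma^*\}+\varepsilon$.*

*Proof.* Take $\zeta$ from Proposition 2 and then $B$ from Proposition 1. Together they give (a).

In cases (b) and (c), we claim that some $C^j$ satisfies (8). This is immediate unless we are in case (c) with $\beta(C)^2<B\kappa L$. In that case, as long as $\beta(C^j)\le\kappa^{2/5}$, Proposition 3 shows that pruning at least doubles both $\gamma(C^j)$ and $\beta(C^j)$. It also multiplies $\beta(C^j)$ by at most $4/\chi^2$. The first index with $\beta(C^j)>\kappa^{2/5}$ is therefore $\Omega(L)$, and that set satisfies (8).

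By (a), one of the resized candidates in Algorithm 2 then differs from $S$ in at most $2Ke^{-(1-\varepsilon)I}\le\zeta K/4$ nodes. By Lemma 2, the candidate $X$ with the most edges satisfies
$$|X\cap S|^2\ge K^2\big((1-\zeta/8)^2-2/L\big)\ge K^2(1-\zeta/2)^2.$$
Hence $|X\triangle S|\le\zeta K$, and Proposition 2 gives (14). □

To compare with (2), fix $\alpha,\beta>0$ and let $\kappa$ be small. As $b\to\infty$ we have $\rho\to1$, so $I\to\Gamma/8$ by (4). Therefore
$$\limsup_{b\to\infty}\limsup_{n\to\infty}\ \mathbb E\max_{C\in\mathcal C(m,k)}\frac{|\widehat S\triangle S|}{K}\le\exp\Big(-(1-\varepsilon)\frac{\lambda(1-\kappa)}{8\kappa}\Big).$$
The random cues of [1] are covered, since w.h.p. they lie in $\mathcal C(\lceil2\alpha K\rceil,\lfloor\alpha\beta K/2\rfloor)$. Bound (14) gives exact recovery whenever $(1-\varepsilon)I>\log K$. For $\lambda\le e^{-5}$, case (c) reaches $\gamma^*$ with no restriction on $\beta$.

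## V. Lower Bounds

In this section $p=a/n$ and $q=b/n$, with $a,b,\kappa$ fixed as $n\to\infty$. Write $\sigma=\mathbf 1_S$.

Call an estimate *$t$-local* if it makes the same decision at any two nodes whose radius-$t$ neighbourhoods are isomorphic. The neighbourhoods carry the cue marks and, optionally, independent colours from a fixed countable distribution. The decision rule itself may depend on the whole input. Algorithm 1 is $t$-local for a $t$ that does not depend on $n$.

For $\lambda<1/e$, let $\mu_\lambda$ be the smaller root of $\mu=\lambda e^\mu$, and put
$$\gamma_-(\beta)=\max_{\mu\ge\mu_\lambda}\,(\mu-\lambda e^\mu)\big(\beta+(1-\beta)e^{\mu_\lambda-\mu}\big).$$

**Theorem 2.** *(a) Let each node be a cue independently, with probability $\alpha\beta$ inside $S$ and $\alpha\kappa(1-\beta)/(1-\kappa)$ outside, as in [1]. If $(2+\alpha)\kappa\le1$, every estimator satisfies*
$$\liminf_{n\to\infty}\frac{\mathbb E|\widehat S\triangle S|}{K}\ge(1-\alpha\beta)\,e^{-I-\sqrt{\rho\Gamma}}.$$

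*(b) Let $\lambda<1/e$. There is a constant $\delta>0$ with the following property. Suppose that $m/K\to\alpha$ and $k/m\to\beta$, that $\max\{\kappa,\alpha\kappa\}\le\delta$, and that $\gamma\le\gamma_-(\beta)-\varepsilon$. Then an adversary can choose $C\in\mathcal C(m,k)$ so that, for each fixed $t$, with probability tending to one, every $t$-local estimate has $|\widehat S\triangle S|\ge(1-\varepsilon)K$.*

*Proof of (a).* Let $X_j\subset S$ and $X_j'\subset V\setminus S$ be the sets of uncued nodes with exactly $j$ neighbours in $S$. Consider non-adjacent pairs $(i,i')\in X_j\times X_j'$. Replacing $i$ by $i'$ in $S$ preserves the likelihood of $(G,C)$ and makes $(i',i)$ such a pair. So the expected number of pairs with $i\in\widehat S$ equals the expected number with $i'\in\widehat S$. If $\Delta_j$ counts the errors in $X_j\cup X_j'$, it follows that
$$\mathbb E\big[|X_j||X_j'|\big]-O(n)\le\mathbb E\big[\Delta_j\max\{|X_j|,|X_j'|\}\big].$$

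Let $P_x$ be the $\mathrm{Poi}(x)$ mass function. In probability, $|X_j|/K\to(1-\alpha\beta)P_{Kp}(j)$, and $|X_j'|/K$ tends to a constant that is at least $P_{Kq}(j)$. Hence
$$\liminf_n\mathbb E\Delta_j/K\ge(1-\alpha\beta)\min\{P_{Kp}(j),P_{Kq}(j)\}.$$
Direct computation gives $P_{Kq}(j)=e^{-I}\rho^{-t_*(j-\tau)}P_\tau(j)$ and $P_{Kp}(j)=\rho^{j-\tau}P_{Kq}(j)$. The minimum is thus at least $e^{-I-r|j-\tau|}P_\tau(j)$. Sum over $j$, and use Jensen's inequality and $r\sqrt\tau\le\sqrt{\rho\Gamma}$. □

*Proof of (b).* The adversary picks false cues whose neighbourhoods resemble those of nodes in $S$. We analyse this choice by the second-moment method of [4].

The labelled graph converges locally in probability to a Galton–Watson tree [18, Ch. 3]. The root has label $1$ with probability $\kappa$. A node with label $\sigma$ has $\mathrm{Poi}(\kappa b\rho^\sigma)$ children with label $1$ and $\mathrm{Poi}((1-\kappa)b)$ children with label $0$. Below, $\mathbb E_0$ and $\mathbb E_1$ condition on the root label.

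Suppose that each child comes with an independent observation whose law depends only on its label. Let $\pi$ be the child's posterior under the prior $\kappa$. The children form a Poisson process, whose intensity is multiplied by $1+r\pi$ when the root has label $1$. Hence their likelihood ratio $\Lambda$ satisfies
$$\mathbb E_1\Lambda=\mathbb E_0\Lambda^2=\exp(br^2\mathbb E\pi^2).\tag{15}$$
Also, a node whose observation has likelihood ratio $\Lambda$ has a posterior $\pi$ with
$$br^2\mathbb E\pi^2=\lambda(1-\kappa)\,\mathbb E_0\frac{\Lambda^2}{1-\kappa+\kappa\Lambda}\le\lambda\,\mathbb E_0\Lambda^2.\tag{16}$$

*The adversary.* Put each node in a *pool* independently with a small probability $w$. For a node $l$ outside the pool, consider its radius-$h$ neighbourhood after the pool is deleted. Let $\pi_l^0$ be the tree posterior of $\sigma_l$ given this neighbourhood, or zero if it contains a cycle. Set $\pi^0=0$ on the pool. For a pool node $i$ define
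$$\ell_i=e^{-(1-w)br\kappa}\prod_{l\sim i}(1+r\pi^0_l).$$
A pool node in $S$ becomes a cue with probability $\alpha\beta/w$. This is at most one for small $\delta$, because $(\alpha\beta)^2=O(\alpha\kappa)$. A pool node outside $S$ becomes a cue with probability
$$\min\{1/2,\ \epsilon_0\ell_i\},\qquad \epsilon_0=\frac{\alpha\kappa(1-\beta)}{w(1-\kappa)}.$$
On the tree $\mathbb E_0\ell_i=1$. Changing $o(n)$ marks therefore puts $C$ in $\mathcal C(m,k)$, and does not affect the local limit.

Let $y_h=br^2\mathbb E(\pi^0)^2$ and $y_{-1}=0$. Applying (15) and (16) to the tree without the pool gives $y_h\le\lambda e^{y_{h-1}}\le1$. The corresponding likelihood ratio has $\mathbb E_0\Lambda^3\le e^{(3+r)y_{h-1}}$, so the identity in (16) also gives $y_h\ge(1-w)\lambda e^{y_{h-1}}-O(\kappa)$. Thus $y_h$ is arbitrarily close to $\mu_\lambda$ if $h$ is large and then $w$ and $\kappa$ are small.

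*An induction.* Let $\mu$ attain the maximum defining $\gamma_-(\beta)$. It is bounded in terms of $\lambda$. For a pool node, let $O_t$ reveal the shape and pool marks of its whole subtree, and the cue marks of those descendants that are separated from it by fewer than $t$ pool nodes. Its own cue mark is not revealed. Let $\mathsf P_0,\mathsf P_1$ be the conditional laws of $O_t$, and let $\Lambda=d\mathsf P_1/d\mathsf P_0$. We prove that
$$\mathbb E_1\Lambda\le e^\mu\quad\text{for every }t.\tag{17}$$
For $t=0$ no cue marks are seen. Iterating (15) and (16) over finite depths gives (17), since $\lambda e^\mu\le\mu$. Martingale convergence extends it to the whole subtree.

Assume (17) for $t$. Let $\ell$ denote $\ell_i$ without the parent's factor, so that $\ell$ is a function of $O_t$. The Poisson exponential formula and the tower identity $\mathbb E[\pi\pi^0]=\mathbb E(\pi^0)^2$ give
$$\mathbb E_1\frac\Lambda\ell=\exp\Big(br^2\,\mathbb E\frac{(\pi-\pi^0)^2}{1+r\pi^0}\Big)\le e^{\mu-y_h}.\tag{18}$$

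Consider the pool children of any node $l$, each observed through its cue mark and $O_t$. They form a Poisson process of intensity $\rho^{\sigma_l}\nu_1+\nu_0$, where $\nu_1$ and $\nu_0$ account for children inside and outside $S$. On cued children $\nu_1=b\kappa\alpha\beta\,\mathsf P_1$, and on uncued children $\nu_1\le bw\kappa\,\mathsf P_1$. Only $\nu_0$ depends on $\pi_l^0$, and it always dominates
$$\underline\nu=bw(1-\kappa)\,\mathsf P_0\cdot\begin{cases}\min\{1/2,\epsilon_0\ell\}&\text{on cued children,}\\1/2&\text{on uncued children.}\end{cases}$$
The process can therefore be generated from one of intensity $\rho^{\sigma_l}\nu_1+\underline\nu$ by adding points whose law depends only on $\pi_l^0$. The likelihood ratio of this more informative channel has second moment $e^\Xi$, where
$$\Xi=r^2\int\psi\Big(\frac{d\nu_1}{d\underline\nu}\Big)d\nu_1,\qquad \psi(x)=\frac{x}{1+x},\quad\psi(\infty)=1.$$

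The density $d\nu_1/d\underline\nu$ is at most $\frac{\beta}{1-\beta}\frac\Lambda\ell+\frac{4\alpha\kappa\beta}{w}\Lambda$ on cued children, and at most $2\kappa\Lambda/(1-\kappa)$ on uncued ones. Use $\psi(x+y)\le\psi(x)+y$, concavity of $\psi$, (17), (18) and $br^2\kappa\alpha\beta^2=\gamma$. They give
$$\Xi\le\frac{\gamma}{\beta+(1-\beta)e^{y_h-\mu}}+\Big(\frac{4\gamma\alpha\kappa}{w}+2w\lambda\Big)e^\mu\le\mu-\lambda e^\mu.\tag{19}$$
The last inequality follows from $\gamma\le\gamma_-(\beta)-\varepsilon$, on choosing $h$ large, then $w$ small, then $\delta$ small. These choices are uniform in $\beta$ and $t$.

Now take a connected component of non-pool nodes. Its shape determines all its values $\pi_l^0$. Giving each of its nodes the more informative channel can therefore only increase $\mathbb E\pi^2$ at its root. These channels are independent and identical given the labels. By (15) and (16), the value $x_j$ of $br^2\mathbb E\pi^2$ at depth $j$ satisfies $x_j\le\lambda e^{\Xi+x_{j-1}}$, with $x_{-1}=0$. By (19) and martingale convergence, the root of the component has
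$$br^2\mathbb E\pi^2\le\lambda e^\mu.\tag{20}$$
For a pool node observed through $O_{t+1}$, the pool children contribute at most $\Xi$ to the exponent in (15), and the other children at most $\lambda e^\mu$. This proves (17) for $t+1$.

*Conclusion.* By (20), a non-pool root has $\mathbb E\pi^2\le2\kappa^2e^\mu$ given any finite neighbourhood. Its Bayes error is at least $\mathbb E\pi(1-\pi)\ge\kappa(1-2\kappa e^\mu)$. Independent colours do not change this.

The cue marks are local functions of the labelled graph and independent variables. So the empirical law of the pair (label, marked radius-$t$ neighbourhood) converges in probability to its law on the tree. The space of such pairs is countable, so the convergence is in total variation and hence uniform over decision rules. Every $t$-local estimate thus makes at least $\big((1-w)(1-2\kappa e^\mu)-o(1)\big)K\ge(1-\varepsilon)K$ errors. □

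Since $\sqrt{\rho\Gamma}=o(I)$ as $\kappa\to0$, part (a) shows that the exponent in (14) is optimal, even for random cues with fixed $\alpha\beta<1$. In part (b), the choices $\mu=\log(1/\lambda)$ and $\mu=1$ give
$$\gamma_-(1)=\gamma^*,\qquad \gamma_-(\beta)\ge\max\big\{\beta\gamma^*,\ e^{\mu_\lambda}(1/e-\lambda)\big\}.$$
So $\gamma^*$ is the exact local threshold for $\beta=1$. Moreover $\gamma_-(\beta)/\gamma^*\to1$ uniformly in $\beta$ as $\lambda\uparrow1/e$.

For comparison, take random cues that have bounded log-likelihood ratios and cover a small fraction of the nodes. The condition of [5] then reads approximately $\gamma>1/e-\lambda$. Our lower bound for adversarial cues is larger by at least the factor $e^{\mu_\lambda}$, which tends to $e$ as $\lambda\uparrow1/e$.

## VI. Conclusions

Cues need not be random to remove the $1/e$ barrier. Any cue set whose parameter $\gamma$ exceeds an explicit constant permits recovery in polynomial time, with the optimal error exponent.

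Three questions remain open. For fixed $\beta<1$ and $\lambda<1/e$, we have only placed the local threshold between $\gamma_-(\beta)$ and $\gamma^*$. We do not know whether the constant $4$ is necessary for cues of very low precision. Finally, the lower bound on $\gamma$ applies to local algorithms, and we prove nothing of that kind for general polynomial-time algorithms.
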